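# Coarse Q-learning in Games with Exogenous Menus: Uniqueness, Stability and Indifference when Trivial Choices Pay Well

Claude

*Autonomous unpublished manuscript*

## Abstract

Jehiel and Satpathy showed that when trivial choices carry a large bonus, a single coarse Q-learner converges to a unique smooth valuation equilibrium, which features indifference in the high-sensitivity limit. We extend this theorem to every finite simultaneous-move game in which menus are drawn exogenously and each similarity class is sometimes the only one available. Above an explicit bonus, the equilibrium is unique and globally exponentially stable. Neither the bonus nor the rate depends on the logit sensitivities. Above the same bonus, the stochastic process converges almost surely, and it reaches an exact valuation equilibrium if sensitivities increase to infinity more slowly than the inverse step size. For two or more players, we find the best constant in the uniqueness condition. With two classes per player, that constant is also best for global stability. With more classes, a gap between the two conditions remains.

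**Keywords:** Reinforcement Learning, Valuation Equilibrium, Learning in Games

**JEL Codes:** C62, C72, C73, D83

## 1 Introduction

A coarse Q-learner sorts her alternatives into similarity classes and keeps one valuation for each. She chooses among the available classes by a logit rule and moves the valuation of the chosen class toward the payoff she receives. Theorem 4 of Jehiel and Satpathy (2024) concerns the case in which trivial choices, where only one class is available, earn a large bonus $z$. It states that learning then has a unique, globally stable steady state at every logit sensitivity. In the high-sensitivity limit, the learner is indifferent between some of her classes.

That theorem is about one learner, whereas valuation equilibrium was introduced for games (Jehiel and Samet, 2007). Its proof uses two properties of the Jacobian: positive off-diagonal entries and a dominant diagonal. Both can fail when payoffs depend on other learners. The cross-player entries then take both signs and grow with the sensitivity, however large $z$ is.

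This paper proves the theorem for games. There are $N$ players, and player $i$ has $n_i\ge2$ classes. Nature draws their menus, with arbitrary correlation, and they move simultaneously. Apart from the bonus, payoffs are arbitrary numbers in $[0,1]$. Each class is offered alone with probability at least $q>0$, and with probability at least $\theta$ conditional on being offered. Put $D=\sum_i(n_i-1)$.

Our main result, Theorem 3, assumes
$$\theta z>D\sqrt{2/q}.$$
It shows that there is a unique smooth valuation equilibrium at all sensitivities, and that learning approaches it at an exponential rate independent of them. As the sensitivities diverge, this equilibrium converges to a single valuation equilibrium. There, every player who faces a non-trivial menu with probability above $1/z$ mixes between equally valued classes. The case $N=1$ gives the theorem of Jehiel and Satpathy.

Under the same condition, Theorem 4 shows that the stochastic process converges almost surely. It also lets sensitivities rise during learning. If they increase to infinity more slowly than the inverse step size, the players learn the exact valuation equilibrium, ties included.

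We then ask how large the bonus must be. Let $\zeta\ge1$ solve
$$\sum_{i=1}^N\Big[1-(1-1/\zeta)^{n_i-1}\Big]=1. \tag{1}$$
The equilibrium is unique when $\theta z>\zeta$ (Theorem 2). For $N\ge2$, no smaller constant can replace $\zeta$ (Theorem 5). With two classes per player, $\zeta=N$, and the same condition gives global stability (Theorem 1). With more classes we do not determine the exact stability threshold. We do determine its order when all classes use a common step size: for $N\ge2$ players with $n$ classes each and $\theta$ bounded below, the worst-case bonus is of order $nN$ (Proposition 1).

### 1.1 Literature Review

The closest work is the current version of the original paper, Jehiel and Satpathy (2026). It proves convergence under visit-count step sizes and weakens the support assumption to singleton menus and connected competition. It also gives a self-correcting feedback condition for global convergence, and constructs cycles. Satpathy (2026) treats Markov decision processes under a related condition. Both papers study one decision-maker whose sensitivity stays fixed during learning. Section 3 shows that, in a game, self-correction by each player separately does not imply stability. For one player at fixed sensitivity, monotonicity gives a smaller sufficient bonus than our Theorem 3, and we claim no improvement of that bound.

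For games without categories, the usual convergence results for payoff-based logit learning bound the sensitivity (Cominetti et al., 2010; Hussain et al., 2023) or restrict the strategic structure, for instance to zero-sum polymatrix games (Leonardos et al., 2021). Here the bonus takes the place of both restrictions.

Several of our tools are borrowed. The Lyapunov function in Theorem 3 is a smoothed dual of the Eisenberg and Gale (1959) program. Gao et al. (2021) use that dual to analyze pacing in Fisher markets, and log-sum-exp Lyapunov functions for logit learning appear in Hofbauer and Sandholm (2002) and Gao and Pavel (2021). Our coupling uses the random-utility form of logit choice (McFadden, 1974). The rank-weighted norm in Proposition 1 is in the spirit of Hendrickx and Tsitsiklis (2013). What we add is a bound on the strategic interaction by the gradient of the Lyapunov function, with a constant free of the sensitivities.

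Section 2 sets out the model and Section 3 gives an example. Section 4 treats two classes per player, Section 5 treats the general case, and Section 6 lists open questions.

## 2 Model

### 2.1 Setup

The players have disjoint finite sets of classes $\mathcal S_1,\dots,\mathcal S_N$, with union $\mathcal S$. Write
$$n_i=|\mathcal S_i|\ge2,\qquad d_i=n_i-1,\qquad D=\sum_i d_i.$$
In each period, nature independently draws a state $\omega$ from a finite set according to $p$. The state gives each player a non-empty menu $\omega_i\subseteq\mathcal S_i$ and may carry further payoff-relevant information. The players simultaneously choose $a_i\in\omega_i$, and player $i$ receives
$$u_i=\pi_i(\omega,a)+z\,\mathbf 1\{|\omega_i|=1\},\qquad \pi_i(\omega,a)\in[0,1],\quad z\ge0.$$
The range $[0,1]$ is a normalization. We make no genericity assumption.

For $s\in\mathcal S_i$, let $q_s=\Pr(\omega_i=\{s\})$ and $P_s=\Pr(s\in\omega_i)$. **Throughout, we assume that $q_s>0$ for every $s$.** Set
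$$q=\min_s q_s\le\tfrac12,\qquad \theta=\min_s\, q_s/P_s.$$

### 2.2 Learning Dynamics

Given valuations $v\in\mathbb R^{\mathcal S}$ and a sensitivity $\beta_i\in[0,\infty)$, player $i$ chooses $s\in\omega_i$ with probability
$$\sigma^s_\omega(v)=\frac{e^{\beta_iv_s}}{\sum_{l\in\omega_i}e^{\beta_iv_l}}.$$
Choices are independent given $\omega$. After period $k$, valuations are updated by
$$v_{k+1,s}=v_{k,s}+\alpha_{k,s}\mathbf 1\{a_{i,k}=s\}(u_{i,k}-v_{k,s}),\qquad s\in\mathcal S_i. \tag{2}$$
We allow two kinds of step size.

- *Common steps*, as in Jehiel and Satpathy (2024). Here $\alpha_{k,s}=\alpha_k\in(0,1]$ is deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
- *Visit-count steps*, as in Jehiel and Satpathy (2026). Here $\alpha_{k,s}=1/(\kappa_s+M_{k,s}+1)$, where $\kappa_s>0$ and $M_{k,s}$ counts earlier choices of $s$. In this case we write $\alpha_k=1/(k+1)$.

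For $s\in\mathcal S_i$, define
$$\Lambda_s=\Pr(a_i=s),\qquad R_s=\mathbb E[\mathbf 1\{a_i=s\}\pi_i],$$
$$g_s=\frac{zq_s+R_s}{\Lambda_s},\qquad F_s=\Lambda_s(g_s-v_s).$$
These are functions of $v$ through $\sigma(v)$. We write $\Lambda(A)=\sum_{s\in A}\Lambda_s$. The *CQL dynamics* of the original theorem are
$$\dot v=g(v)-v. \tag{3}$$
We study the larger family
$$\mu_s(t)\,\dot v_s=F_s(v), \tag{4}$$
where $\mu$ is *admissible*: it is continuous, $\mu_s\ge q$ for all $s$, and $\sum_{s\in\mathcal S_i}\mu_s\le1$ for all $i$. Three cases matter.

- Taking $\mu=\Lambda(v(t))$ gives (3).
- Taking $\mu_s=1/\max_i n_i$ gives, after rescaling time, the mean motion $\dot v=F(v)$ of (2) with common steps.
- Taking $\dot\mu=\Lambda(v)-\mu$, from admissible initial frequencies, gives the mean motion with visit-count steps.

### 2.3 Connections with Valuation Equilibrium

**Definition 1.** A *smooth valuation equilibrium* (SVE) is a vector $v$ with $g(v)=v$, together with the profile $\sigma(v)$. A *valuation equilibrium* (VE) is a pair $(v,\sigma)$ in which each player chooses only highest-valued classes in every menu, and $v_s\Lambda_s=zq_s+R_s$ for all $s$, with $\Lambda$ and $R$ computed under $\sigma$.

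**Lemma 2.1.** *An SVE exists, and all SVE lie in $[\theta z,z+1]^{\mathcal S}$. Every limit point of SVE as $\min_i\beta_i\to\infty$ is a VE. If $0<b<\theta z$, the box $K=[b,z+2]^{\mathcal S}$ is forward invariant under (4). Every solution enters $K$ within a time bounded independently of $\beta$ and $\mu$.*

*Proof.* Since $q_s\le\Lambda_s\le P_s$ and $0\le R_s\le\Lambda_s$, we have $\theta z\le g_s\le z+1$. Brouwer's theorem gives existence. The equation $v_s\Lambda_s=zq_s+R_s$ passes to limits, and a class that is strictly inferior in the limit has vanishing probability. The last two claims follow from $\dot v_s=(\Lambda_s/\mu_s)(g_s-v_s)$ and $\Lambda_s/\mu_s\ge q$. □

### 2.4 Comparing Two Logit Profiles

Let $\sigma$ and $\sigma^*$ be logit profiles with scores $x_s=\beta_iv_s$ and $x_s^*=\beta_i^*v_s^*$. Put $\delta\Lambda=\Lambda-\Lambda^*$ and $\delta R=R-R^*$. Order each $\mathcal S_i$ so that $x-x^*$ is non-increasing, and let $A_{i,m}$ consist of its first $m$ classes. When $\beta=\beta^*$, we order by $\delta=v-v^*$.

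**Lemma 2.2.** *One can draw $(\omega,a,a^*)$ so that $(\omega,a)$ follows $\sigma$, $(\omega,a^*)$ follows $\sigma^*$, and the following hold with $T=\Pr(a\ne a^*)$.*

*(i) If $a_i\ne a_i^*$, then $a_i$ precedes $a_i^*$. Hence $\delta\Lambda(A_{i,m})$ is the probability that player $i$ "crosses cut $m$", meaning that $a_i\in A_{i,m}$ and $a_i^*\notin A_{i,m}$. Moreover,*
$$T\le\sum_i\sum_{m=1}^{d_i}\delta\Lambda(A_{i,m}).$$

*(ii) For $s\in\mathcal S_i$,*
$$-\Pr(a_i^*=s,\ a\ne a^*)\le\delta R_s\le\Pr(a_i=s,\ a\ne a^*).$$
*For any real numbers $(r_s)_{s\in\mathcal S_i}$,*
$$\Big|\sum_{s\in\mathcal S_i}r_s\,\delta R_s\Big|\le\big(\max_s r_s^++\max_s r_s^-\big)T.$$

*(iii) $p(\omega)|\sigma^s_\omega-\sigma^{*s}_\omega|\le T$ for all $\omega$ and $s$.*

*Proof.* Draw independent standard Gumbel variables $\varepsilon_s$, independently of $\omega$. Let $a_i$ maximize $x_s+\varepsilon_s$ over $\omega_i$, and let $a_i^*$ maximize $x_s^*+\varepsilon_s$. Both profiles have the required laws, and ties have probability zero.

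If $a_i\ne a_i^*$, adding the two optimality inequalities shows that $x-x^*$ is strictly larger at $a_i$ than at $a_i^*$. Every such switch crosses at least one cut, which proves (i). For (ii), write
$$\sum_s r_s\delta R_s=\mathbb E\big[r_{a_i}\pi_i(\omega,a)-r_{a_i^*}\pi_i(\omega,a^*)\big].$$
The integrand vanishes when $a=a^*$, and both of its terms lie in $[-\max r^-,\max r^+]$. Taking $r$ to be the indicator of $s$ gives the first pair of bounds. Part (iii) holds for any coupling. □

## 3 Illustration

Consider the three-player matching pennies game of Jordan (1993). Each player has classes $+$ and $-$, and independently receives each of the three possible menus with probability $1/3$. Players 2 and 3 earn 1 for matching their predecessor. Player 1 earns 1 for not matching player 3.

Let the sensitivity $\beta>0$ be common. Write $h_i$ for player $i$'s valuation of $+$ minus her valuation of $-$, and $x_i$ for her probability of choosing $+$. With $(\iota_1,\iota_2,\iota_3)=(-1,1,1)$ and indices modulo 3, equation (3) gives
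$$\dot h_i=-h_i+\frac z3\Big(\frac1{x_i}-\frac1{1-x_i}\Big)+\iota_i(2x_{i-1}-1),\qquad x_i=\frac13+\frac1{3(1+e^{-\beta h_i})}.$$
At a rest point, $h_i$ has the sign of $\iota_ih_{i-1}$, so $h=0$ is the only one. The eigenvalues there are $-1-2z\beta/9+\lambda\beta/6$, where $\lambda^3=-1$. The unique SVE is therefore unstable when $z<3/8$ and $\beta$ is large. Yet for every $z>0$, each player's own dynamics are cooperative against fixed opponents.

Raising $z$ does not restore the original argument. At the SVE, each row of the Jacobian of (3) contains the cross-player entries $\beta/12$ and $-\beta/12$. The system is never cooperative, and it is not diagonally dominant when $\beta>6$. Nevertheless, the next theorem gives global stability for all $\beta$ once $z>6$.

## 4 Games with Two Similarity Classes per Player

**Theorem 1.** *Suppose that $n_i=2$ for all $i$ and $\theta z>N$. For all sensitivities, there is a unique SVE, and it is globally asymptotically stable under (3).*

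*Proof.* See Appendix A.1. □

Theorem 5 below shows that the constant $N$ cannot be lowered when $N\ge2$.

## 5 Games with Any Number of Similarity Classes

### 5.1 The Uniqueness Threshold

The left side of (1) decreases strictly from $N$ to $0$ on $[1,\infty)$, so $\zeta$ is well defined. Bernoulli's inequality gives $\zeta\le D$. If $N\ge2$ and all players have $n$ classes, then
$$\zeta=\frac1{1-(1-1/N)^{1/(n-1)}}\ \ge\ (N-1)(n-1)\ \ge\ D/2.$$

**Theorem 2.** *If $\theta z>\zeta$, the SVE is unique for all sensitivities.*

*Proof.* See Appendix A.2. □

### 5.2 When Trivial Choice Payoffs are Large

**Theorem 3.** *Suppose that $\theta z>D\sqrt{2/q}$.*

*(a) For every $\beta\in[0,\infty)^N$ there is a unique SVE $v^*$, and it is globally asymptotically stable under (3). Every solution of (4) with admissible $\mu$ satisfies*
$$|v(t)-v^*|\le Ce^{-ct}.$$
*The constants $C,c>0$ do not depend on $\beta$, $\mu$ or $\pi$, and $c$ does not depend on $v(0)$.*

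*(b) As $\min_i\beta_i\to\infty$, the SVE and its choice probabilities in states of positive probability converge to a single VE $(v^\infty,\sigma^\infty)$.*

*(c) If $z\Pr(|\omega_i|>1)>1$, player $i$ has a non-trivial menu of positive probability in which $\sigma^\infty$ uses every class. All classes in that menu have her lowest valuation.*

With $N=1$ and $z$ large, this is Theorem 4 of Jehiel and Satpathy (2024).

*Proof.* Put $b_0=D\sqrt{2/q}\ge2D$ and $b=(b_0+\theta z)/2$, and let $K=[b,z+2]^{\mathcal S}$. By Lemma 2.1, it suffices for (a) to study solutions in $K$.

**A Lyapunov Function**

Fix any SVE $v^*$, and put $y_s=v_s^*\Lambda_s^*=zq_s+R_s^*$. Define
$$W_i(v)=\mathbb E\Big[\frac1{\beta_i}\log\sum_{s\in\omega_i}e^{\beta_iv_s}\Big],\qquad \Psi(v)=\sum_id_i\Big(W_i(v)-\sum_{s\in\mathcal S_i}y_s\log v_s\Big).$$
If $\beta_i=0$, let $W_i$ be the expected average valuation in the menu. In either case, $W_i$ is convex and its gradient is $(\Lambda_s)_{s\in\mathcal S_i}$. Thus $\partial_s\Psi=d_i\rho_s$, where
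$$\rho_s=\Lambda_s(v)-\frac{y_s}{v_s}=\delta\Lambda_s+\frac{\Lambda_s^*\delta_s}{v_s},\qquad\delta=v-v^*. \tag{5}$$
Note also that $F_s=\delta R_s-v_s\rho_s$.

Write $\rho^i=(\rho_s)_{s\in\mathcal S_i}$. On $K$, the $i$th bracket in $\Psi$ is strongly convex in player $i$'s valuations, with modulus $\nu=zq/(z+2)^2$. Its gradient $\rho^i$ vanishes at $v^*$. Hence
$$\frac\nu2|\delta|^2\le\Psi(v)-\Psi(v^*)\le\frac1{2\nu}\sum_id_i|\rho^i|^2. \tag{6}$$

**Bounding the Strategic Interaction**

Apply Lemma 2.2 to $v$ and $v^*$. If $\delta\ge0$ on $A_{i,m}$, then (5) gives $\delta\Lambda(A_{i,m})\le\sum_{s\in A_{i,m}}\rho_s$. Otherwise $\delta<0$ on $B=\mathcal S_i\setminus A_{i,m}$, and
$$\delta\Lambda(A_{i,m})=-\delta\Lambda(B)\le-\sum_{s\in B}\rho_s.$$
In both cases, $\delta\Lambda(A_{i,m})\le\|\rho^i\|_1$. Define $G_i=(\sum_{s\in\mathcal S_i}\rho_s^2/\mu_s)^{1/2}$. By Cauchy–Schwarz and $\sum_{s\in\mathcal S_i}\mu_s\le1$,
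$$T\le\sum_id_i\|\rho^i\|_1\le\sum_id_iG_i. \tag{7}$$
No sensitivity appears in this bound.

For $r_s=\rho_s/\mu_s$ with $s\in\mathcal S_i$, we have $\max r^++\max r^-\le\sqrt2\,|r|\le\sqrt{2/q}\,G_i$. Lemma 2.2(ii) and (7) therefore give
$$\begin{aligned}\sum_id_i\sum_{s\in\mathcal S_i}\frac{\rho_s}{\mu_s}(\delta R_s-v_s\rho_s)&\le\sqrt{2/q}\,\Big(\sum_id_iG_i\Big)^2-b\sum_id_iG_i^2\\&\le-(b-b_0)\sum_id_i|\rho^i|^2.\end{aligned} \tag{8}$$
The last step uses $(\sum d_iG_i)^2\le D\sum d_iG_i^2$ and $G_i\ge|\rho^i|$.

The derivation of (6)–(8) did not require $v^*$ to be an SVE. It used only $v^*\in K$ and $y_s=v_s^*\Lambda_s^*\ge zq$. We return to this in Appendix A.3.

**Global Stability and Uniqueness**

The left side of (8) is $\dot\Psi$ along (4). By (6), $\Psi(v)-\Psi(v^*)$ decays at rate at least $2\nu(b-b_0)$. On $K$ we have $|\rho_s|\le(z+1)/b$, so its initial value is bounded independently of $\beta$, $\mu$ and $\pi$. This proves the estimate in (a), with $c=\nu(b-b_0)$. Lyapunov stability follows from (6) and the monotonicity of $\Psi$. Any other SVE would be a constant solution, so there is none.

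**The High-sensitivity Limit**

Take two sequences of SVE with $\min_i\beta_i\to\infty$, converging to $(v,\sigma)$ and $(v^*,\sigma^*)$. Both limits are VE. Apply Lemma 2.2 term by term and pass to a subsequence. We obtain $T\ge0$ for which the two limits satisfy part (iii), the second bound of part (ii), and
$$T\le\sum_id_i\max_{B\subseteq\mathcal S_i}\delta\Lambda(B).$$

Subtracting the equilibrium equations gives
$$\delta\Lambda_s=\frac{\delta R_s-\Lambda_s\delta_s}{v_s^*}. \tag{9}$$
Let $L=\{s\in\mathcal S_i:\delta_s<0\}$. If a class of $L$ maximizes $v$ in a menu, every maximizer of $v^*$ in that menu belongs to $L$. Hence $\delta\Lambda(L)\le0$. For any $B\subseteq\mathcal S_i$, it follows that
$$\delta\Lambda(B)\le\delta\Lambda(B\setminus L)-\delta\Lambda(L\setminus B)\le\sum_{s\in B\setminus L}\frac{\delta R_s}{v_s^*}-\sum_{s\in L\setminus B}\frac{\delta R_s}{v_s^*}\le\frac{2T}{\theta z}.$$
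Thus $T\le2DT/(\theta z)$, which forces $T=0$. The two profiles agree in all states of positive probability, so their valuations agree. Compactness now gives (b).

**Indifference**

Choose a sequence of diverging sensitivities along which the same class $s$ has player $i$'s lowest valuation. In the limit,
$$v_s^\infty\le\sum_{l\in\mathcal S_i}v_l^\infty\Lambda_l^\infty\le z\Pr(|\omega_i|=1)+1<z.$$
If $s$ were chosen only in trivial menus, its valuation would be at least $z$. So $\sigma^\infty$ chooses $s$ with positive probability in some non-trivial menu of positive probability. Along the sequence, every other class in that menu is at least as likely to be chosen as $s$. All of them are therefore used in the limit, and optimality makes their valuations equal. □

### 5.3 The Stochastic Process

We now let player $i$ use a deterministic sensitivity $\beta_{i,k}>0$ in period $k$.

**Theorem 4.** *Suppose that $\theta z>D\sqrt{2/q}$. Run (2) from any initial valuations, with common or visit-count steps.*

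*(a) If the sensitivities are constant, $v_k$ converges almost surely to the unique SVE.*

*(b) If every $\beta_{i,k}$ is non-decreasing in $k$, with $\beta_{i,k}\to\infty$ and $\alpha_k\beta_{i,k}\to0$, then $v_k\to v^\infty$ almost surely.*

*With visit-count steps, the empirical distribution of $(\omega,a)$ also converges almost surely to its distribution in the limiting equilibrium.*

*Proof.* See Appendix A.3. □

For common steps, a different argument removes the dependence on $q$.

**Proposition 1.** *Suppose that $\theta^2z>5D$. For all fixed sensitivities, the unique SVE is globally asymptotically stable under $\dot v=F(v)$. The process (2) with common steps converges to it almost surely.*

*Proof.* See Appendix A.4. □

### 5.4 When Trivial Choice Payoffs are Below the Threshold

**Theorem 5.** *Fix $N\ge2$, numbers of classes $n_i\ge2$, a bonus $0\le z<\zeta$, and $\theta_0<1$. There is a game with these parameters and $\theta>\theta_0$ that has at least two SVE whenever $\min_i\beta_i$ is large enough. Both are locally asymptotically stable under (3) and under $\dot v=F(v)$. The conclusion survives small perturbations of $p$ and $\pi$.*

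*Proof.* See Appendix A.5. □

Consequently, for $N\ge2$, no condition $\theta z>c$ with $c<\zeta$ guarantees uniqueness. This is the sense in which Theorems 1 and 2 are sharp.

Now consider all games with $N\ge2$ players, $n$ classes each, and $\theta\ge\theta_0$ for some $\theta_0\in(0,1)$. By Theorem 5 and Proposition 1, the threshold bonus that guarantees global stability of $\dot v=F(v)$ at all sensitivities lies between $D/2$ and $5D/\theta_0^2$.

## 6 Conclusion

Uniqueness, global stability and limiting indifference do not depend on the monotone structure of the one-player problem. They hold under arbitrary payoff interaction, provided that menus are exogenous and trivial choices are available for every class and pay enough. In the worst case, the required bonus grows with the numbers of players and classes.

Two questions remain. When some player has three or more classes, we do not know where the stability threshold for (3) lies between $\zeta$ and $D\sqrt{2/q}$. Our proofs also do not cover extensive-form games in which one player's choices affect the menus of another.

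## A Omitted Proofs

### A.1 Theorem 1

Fix an SVE $v^*$, and label player $i$'s classes 1 and 2. Let $h_i=\delta_1-\delta_2$ and $\varphi_i=\delta\Lambda_1=-\delta\Lambda_2$. Then $\varphi_i$ is a smooth non-decreasing function of $h_i$ that vanishes at $0$. Put $\Phi=\max_i|\varphi_i|$. Lemma 2.2 gives $|\delta R_s|\le T\le N\Phi$.

Since $g_s-v_s^*=(\delta R_s-v_s^*\delta\Lambda_s)/\Lambda_s$, equation (3) yields
$$\dot h_i=-h_i+\frac{\delta R_1-v_1^*\varphi_i}{\Lambda_1}-\frac{\delta R_2+v_2^*\varphi_i}{\Lambda_2}.$$
Let $\lambda=N/(\theta z)<1$. As $v_s^*\ge\theta z$, we obtain
$$|\varphi_i|\ge\lambda\Phi>0\quad\Longrightarrow\quad\frac d{dt}|h_i|\le-|h_i|. \tag{10}$$
This applies to every player who attains a positive maximum $\Phi$, so $\Phi$ is non-increasing.

Suppose that its limit $\Phi_\infty$ is positive, and choose $\lambda'\in(\lambda,1)$. Eventually $\lambda\Phi<\lambda'\Phi_\infty$. The set $\{h_i:|\varphi_i|\le\lambda'\Phi_\infty\}$ is an interval with $0$ in its interior. By (10), $h_i$ eventually enters this interval and stays there. Then $\Phi\le\lambda'\Phi_\infty$, a contradiction.

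Thus $\Phi$ decreases to $0$. Since $|g_s-v_s^*|\le(N+z+1)\Phi/q$, equation (3) gives $v\to v^*$. The same bound and $\Phi(t)\le\Phi(0)$ give Lyapunov stability. Global convergence implies uniqueness. □

### A.2 Theorem 2

Let $v$ and $v^*$ be SVE at the same sensitivities, and put $b=\theta z>\zeta\ge1$. Couple them by Lemma 2.2, fix a player $i$, and write $A_m=A_{i,m}$. Identity (9) holds for this pair. Together with Lemma 2.2(ii), it gives
$$\delta\Lambda(A_m)\le\tfrac1b\Pr(a_i\in A_m,\ a\ne a^*)\quad\text{if }\delta\ge0\text{ on }A_m, \tag{11}$$
$$\delta\Lambda(A_m)\le\tfrac1b\Pr(a_i^*\notin A_m,\ a\ne a^*)\quad\text{if }\delta<0\text{ on }\mathcal S_i\setminus A_m. \tag{12}$$

Let $m_0$ be the number of player $i$'s classes with $\delta_s\ge0$. List her $d_i$ cuts in the order
$$1,2,\dots,\min(m_0,d_i),\quad\text{then}\quad d_i,d_i-1,\dots,m_0+1.$$
Let $X_0=\{a\ne a^*,\ a_i=a_i^*\}$. Let $X_t$ be the union of $X_0$ and the event that player $i$ crosses one of the first $t$ listed cuts.

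Suppose that the $t$th listed cut is $m$. If $m\le m_0$, a switch to a class in $A_m$ crosses one of the cuts $1,\dots,m$. So the event in (11) lies in $X_t$. If $m>m_0$, a switch from a class outside $A_m$ crosses one of the cuts $m,\dots,d_i$. So the event in (12) lies in $X_t$. In both cases,
$$\Pr(X_t)-\Pr(X_{t-1})\le\delta\Lambda(A_m)\le\Pr(X_t)/b.$$

Write $T_i=\Pr(a_i\ne a_i^*)$. Then $\Pr(X_0)=T-T_i$ and $\Pr(X_{d_i})=T$. Iterating the last inequality gives $T-T_i\ge(1-1/b)^{d_i}T$. Therefore
$$T\le\sum_iT_i\le T\sum_i\big[1-(1-1/b)^{d_i}\big].$$
The last sum is below 1 because $b>\zeta$. Hence $T=0$, and $v=g(v)=g(v^*)=v^*$. □

### A.3 Theorem 4

We use an elementary fact. Suppose that
$$x_{k+1}\le(1-c_k)x_k+c_kw_k+\xi_k$$
for large $k$, where $c_k\in[0,1]$, $\sum c_k=\infty$, and $\sum\xi_k$ converges. Then $\limsup x_k\le\limsup w_k$. To see this, replace $x_k$ by $x_k+\sum_{j\ge k}\xi_j$ and iterate.

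*Step sizes and bounds.* Write $\alpha_{k,s}=\gamma_k/\mu_{k,s}$. For common steps, take $\mu_{k,s}=1/\max_i n_i$. For visit-count steps, take $\gamma_k=1/(k+\sum_{s\in\mathcal S}(\kappa_s+1))$. In both cases $\mu_k$ is known before period $k$, and $\sum_{s\in\mathcal S_i}\mu_{k,s}\le1$. The law of large numbers for trivial menus gives $\liminf_k\mu_{k,s}\ge q$ almost surely.

Choose $q'<q$ and $b$ with $b_0':=D\sqrt{2/q'}<b<\theta z$, and let $K=[b,z+2]^{\mathcal S}$. Eventually $\mu_{k,s}\ge q'$.

Valuations are averages of initial values and payoffs, so they are bounded. Their increments are $\alpha_{k,s}F_s(v_k)$ plus $\alpha_{k,s}$ times a bounded martingale difference. Since $\sum_k\alpha_{k,s}^2<\infty$ almost surely, the sums of the noise terms converge almost surely. Apply the elementary fact to $v_{k,s}$ and $-v_{k,s}$, with $c_k=\alpha_{k,s}\Lambda_s$. All limit points lie in $[\theta z,z+1]$, so eventually $v_k\in K$.

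*Reference points.* Let $(v^*,\sigma^*)$ be the SVE in case (a) and the limiting VE in case (b). Put $y_s=v_s^*\Lambda_s^*=zq_s+R_s^*$. Let $\Psi_k$ be the function $\Psi$ formed from this $y$ and the period-$k$ sensitivities.

Since $W_i(v)\ge\sum_{s\in\mathcal S_i} q_sv_s$ on the positive orthant, $\Psi_k$ has a unique minimizer $\hat v_k$ there. Let $\hat\sigma_k$, $\hat\Lambda_k$ and $\hat R_k$ be the associated logit quantities. The first-order condition is $\hat v_{k,s}\hat\Lambda_{k,s}=y_s$. We claim that
$$\hat v_k\to v^*,\qquad\hat\sigma_k\to\sigma^*,\qquad\hat R_k\to R^*. \tag{13}$$

In case (a), $\hat v_k=v^*$. In case (b), $\Psi_k$ decreases uniformly to the strictly convex function $\Psi_\infty$ obtained by putting $W_i=\mathbb E\max_{s\in\omega_i}v_s$. Since $\sigma^*$ uses only maximizers, $(\Lambda_s^*)_{s\in\mathcal S_i}$ is a subgradient of this $W_i$ at $v^*$. So $v^*$ minimizes $\Psi_\infty$.

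As $\hat v_{k,s}\in[y_s,y_s/q]$, it follows that $\hat v_k\to v^*$, and then $\hat\Lambda_k\to\Lambda^*$. The SVE at the period-$k$ sensitivities also converges to $(v^*,\sigma^*)$, by Theorem 3(b). Lemma 2.2, applied to that SVE and $\hat\sigma_k$, gives the rest of (13). In particular, $\hat v_k\in K$ eventually.

*Drift.* Let $\rho_{k,s}=\Lambda_s(v_k)-y_s/v_{k,s}$, with $\Lambda$ computed at the period-$k$ sensitivities. Then
$$F_s(v_k)=\big(R_s(v_k)-\hat R_{k,s}\big)-v_{k,s}\rho_{k,s}+\big(\hat R_{k,s}-R_s^*\big).$$
The last term tends to zero. Inequality (8), with reference point $\hat v_k$ and with $q'$ in place of $q$, controls the other two.

On $K$, the gradient of $\Psi_k$ is uniformly bounded and its Hessian is $O(1+\max_i\beta_{i,k})$. Eventually $|v_{k+1}-v_k|=O(\gamma_k)$. The remainder in a first-order Taylor expansion is therefore $o(\gamma_k)$.

Put $V_k=\Psi_k(v_k)-\lim_j\min\Psi_j\ge0$. Using $\Psi_{k+1}\le\Psi_k$, we obtain, for large $k$,
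$$V_{k+1}\le V_k-(b-b_0')\gamma_k\sum_id_i|\rho_k^i|^2+o(\gamma_k)+\xi_k. \tag{14}$$
Here $\xi_k$ is the inner product of $\mathbf 1\{v_k\in K\}\nabla\Psi_k(v_k)$ with the noise in the update. As above, $\sum\xi_k$ converges almost surely.

By (6), $\sum_id_i|\rho_k^i|^2\ge2\nu V_k-o(1)$. The elementary fact gives $V_k\to0$. The lower bound in (6) then gives $v_k-\hat v_k\to0$, so $v_k\to v^*$.

*Frequencies.* With visit-count steps, sum (14) over $l\le k<2l$. This shows that $l^{-1}\sum_{l\le k<2l}|\rho_k|^2\to0$, so $|\rho_k|\to0$ in Cesàro mean. By (7), Lemma 2.2(iii) and (13), the distance from the period-$k$ choice probabilities to $\sigma^*$ tends to zero in Cesàro mean. The strong law for bounded martingale differences finishes the proof. □

### A.4 Proposition 1

Choose $b$ with $5D/\theta\le b<\theta z$, and work in $K=[b,z+2]^{\mathcal S}$. Uniqueness follows from Theorem 2. We show that the flow is a contraction in logarithmic coordinates.

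Let $w$ solve the variational equation along a solution $v$, and put $\ell_s=w_s/v_s$. In this proof, $\delta\Lambda$ and $\delta R$ denote derivatives in the direction $w$. Then
$$\dot\ell_s=-\frac{zq_s+R_s}{v_s}\,\ell_s+\frac{\delta R_s}{v_s}-\delta\Lambda_s. \tag{15}$$
Since $z>5$, we have $(zq_s+R_s)/v_s\ge\frac23\theta P_s$.

For $s,l\in\mathcal S_i$, put $c_{sl}=\beta_i\mathbb E[\sigma_\omega^s\sigma_\omega^l]$ and $J_{sl}=c_{sl}(w_s-w_l)$, so that $\delta\Lambda_s=\sum_lJ_{sl}$. With sums over unordered pairs in $\mathcal S_i$, define
$$H_i=\sum_{\{s,l\}}|J_{sl}|,\qquad H=\sum_iH_i,\qquad L_i=\sum_{s\in\mathcal S_i}P_s|\ell_s|.$$
The expected $\ell^1$ norm of the derivative of player $j$'s choice probabilities is at most $2H_j$. The product rule gives $\sum_{s\in\mathcal S_i}|\delta R_s|\le2H$.

If $v_s\ge v_l$, write
$$J_{sl}=c_{sl}v_s(\ell_s-\ell_l)+B_{sl},\qquad B_{sl}=c_{sl}(v_s-v_l)\ell_l.$$
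In a menu containing both classes, $\beta_i(v_s-v_l)=\log(\sigma_\omega^s/\sigma_\omega^l)\le\log(1/\sigma_\omega^l)$. Therefore
$$\sum_{s:\,v_s\ge v_l}c_{sl}(v_s-v_l)\le\mathbb E\big[\mathbf 1\{l\in\omega_i\}\,\sigma_\omega^l\log(1/\sigma_\omega^l)\big]\le P_l/e.$$
It follows that $\sum_{\{s,l\}}|B_{sl}|\le L_i/e$.

Consider the norm
$$\|\ell\|=\sum_i\Big(\frac{4d_i}\theta\sum_{s\in\mathcal S_i}|\ell_s|+\sum_{\{s,l\}\subseteq\mathcal S_i}|\ell_s-\ell_l|\Big).$$
For almost every $t$, its derivative is
$$\sum_i\sum_{s\in\mathcal S_i}\Big(\frac{4d_i}\theta\operatorname{sgn}\ell_s+\eta_s\Big)\dot\ell_s,\qquad\eta_s=\sum_{l\in\mathcal S_i}\operatorname{sgn}(\ell_s-\ell_l).$$
We have $|\eta_s|\le d_i$, and $\eta_s-\eta_l\ge2$ whenever $\ell_s>\ell_l$.

For player $i$, the first term of (15) contributes at most $-2d_iL_i$, and the second contributes at most $10d_iH/(\theta b)$. For the third, note that $\sum_s\operatorname{sgn}(\ell_s)\delta\Lambda_s\ge0$, because $\ell_s$ and $w_s$ have the same sign. Also,
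$$\sum_s\eta_s\delta\Lambda_s=\sum_{\{s,l\}}(\eta_s-\eta_l)J_{sl}\ge2H_i-2(d_i+1)\sum_{\{s,l\}}|B_{sl}|\ge2H_i-\frac{4d_iL_i}e.$$
Summing over players gives
$$\frac d{dt}\|\ell\|\le\Big(\frac{10D}{\theta b}-2\Big)H-\frac12\sum_id_iL_i\le-\frac{q\theta}{10}\|\ell\|.$$

The set $\log K$ is convex and forward invariant. Integrating along segments shows that $\|\log v(t)-\log v^*\|$ decays exponentially. With Lemma 2.1, this gives global asymptotic stability, with convergence uniform on compact sets. Hence $\{v^*\}$ is the only non-empty compact invariant set.

Finally, consider a bounded stochastic approximation with smooth mean field, bounded martingale noise, and deterministic steps satisfying $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Its limit set is almost surely a non-empty compact invariant set of the mean field (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7). This applies to (2) with common steps. □

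### A.5 Theorem 5

Choose $u\in(0,1)$ with $w:=z+u<\zeta$, and let $\lambda=1-1/\zeta\in(0,1)$. Label each player's classes $1,\dots,n_i$. Put
$$f_{i,m}=\lambda^{d_i-m}/\zeta\quad(1\le m\le d_i),\qquad f_{i,0}=f_{i,n_i}=0.$$
Then $\sum_mf_{i,m}=1-\lambda^{d_i}$, so $\sum_{i,m}f_{i,m}=1$ by (1). For small $\epsilon>0$, define the game as follows.

- With probability $\epsilon f_{i,m}$, player $i$ has the menu $\{m,m+1\}$ and every other player has the menu $\{1\}$. All players have $\pi=1$ if player $i$ chooses $m$, and $\pi=0$ otherwise.
- With probability $1-\epsilon$, all menus are trivial. Independently across players, player $i$ receives $\{s\}$ with probability $x_{i,s}>0$, and then $\pi_i=u+\epsilon c_{i,s}$.

The numbers $x_{i,s}$ and $c_{i,s}$ are chosen below and do not depend on $\epsilon$. For small $\epsilon$, all $\pi_i$ lie in $[0,1]$ and $\theta>\theta_0$.

In the profile $+$, everyone always chooses the smaller label. In the profile $-$, everyone always chooses the larger. Fix a player and drop her index. Her conditional mean payoffs under these profiles are
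$$v_s^\pm=w+\epsilon\big(c_s+Y_s^\pm/x_s\big)+O(\epsilon^2),$$
where
$$Y_s^+=(1-w)f_s+\mathbf 1\{s=1\}\lambda^d(1-u),\qquad Y_s^-=-wf_{s-1}-\mathbf 1\{s=1\}\lambda^du.$$

Let $Z_s=Y_s^+-Y_s^-$. We have $\lambda^d=(\zeta-1)f_1$, and $f_{s-1}=\lambda f_s$ for $1<s\le d$. Hence
$$Z_1=(\zeta-w)f_1,\qquad Z_s=(1-w/\zeta)f_s\quad(1<s\le d),\qquad Z_{d+1}=wf_d.$$
All of these are positive because $0<w<\zeta$. Set
$$C=\sum_s sZ_s,\qquad x_s=\frac{sZ_s}C,\qquad c_s=-\frac{Y_s^++Y_s^-}{2x_s}.$$
Then
$$v_s^\pm=w\pm\frac{\epsilon C}{2s}+O(\epsilon^2).$$
For small $\epsilon$, $v^+$ is strictly decreasing in the label and $v^-$ is strictly increasing. Each profile is thus a VE with no ties within any player. These strict inequalities survive small perturbations of $p$ and $\pi$.

Take disjoint closed balls around $v^+$ and $v^-$ on which the rankings do not change. As $\min_i\beta_i\to\infty$, the choice probabilities converge in $C^1$ on each ball to the corresponding pure profile. Since $\Lambda_s\ge q$, the map $g$ converges in $C^1$ to the center of the ball. For large sensitivities it is a contraction of each ball into itself, and so has a fixed point in each.

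At these two SVE, the Jacobian of (3) tends to $-I$. The Jacobian of $F$ tends to a diagonal matrix with negative entries. Both SVE are therefore locally asymptotically stable under both dynamics. □
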